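\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\pe}{\pi^{\mathrm{E}}}
\newcommand{\XE}{\Xi^{\mathrm{E}}}
\newcommand{\bK}{\underline{K}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bv}{\mathbf{b}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\colspan}{colspan}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\title{\LARGE \bf Counting Reward Features in Max Entropy Reinforcement Learning:\\ An Exact Formula for the Border Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

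\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many reward features an agent can be shown to use, given demonstrations of its max entropy policy. The features are unknown and their weights vary with time. The natural candidate is the least rank of a reward inducing the policy. We show that this is the wrong quantity, because a policy can be a limit of policies that need fewer features. Rank minimization over a confidence set converges instead to the number of features needed in such a limit, the border rank, and no valid lower confidence bound can do better. Our main result is an exact formula for the border rank in terms of the ranks of projected block Hankel matrices of the log-policy. It holds for every MDP, horizon and policy, and can be evaluated in polynomial time. We then show that the rank exceeds the border rank by a factor of at most two in gridworlds and $O(\log n)$ in MDPs with $n$ states, and that both bounds are tight. Several exactly solved examples illustrate the results.
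\end{abstract}

\section{INTRODUCTION}

Inverse Reinforcement Learning (IRL) seeks a reward that accounts for observed behavior \cite{ng2000,ziebart2008}. Behavior determines the reward only up to potential shaping \cite{ng1999,cao2021}, and when the reward varies with time there is a free potential at every time step \cite{cao2021,shehab2024}. A useful way to restrict this freedom is to suppose that the agent has a few fixed goals whose importance changes, as an animal's interest in water or shelter does \cite{ashwood2022}. The number of such goals, or features, is then a basic quantity to infer.

Shehab, Tercan and Ozay \cite{shehab2025} observed that finding the fewest features means minimizing the rank of the reward matrix over an affine set. They approach this non-convex problem through the nuclear norm, as is also done in blind system identification \cite{scobee2015}. They treat a second prior as well, that the reward rarely switches, and they handle finite data by enlarging the affine set to a confidence set. In their experiments the number of switches found never exceeds the true number, and reaches it as the data grow. Low rank has since been used across tasks in \cite{tran2026}, where it is imposed on the policy logits, so that no minimization over potentials arises.

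In this work, we ask whether the number of features behaves like the number of switches. It does not, since the set of policies explained by $k$ features need not be closed. We use the term \emph{border rank} \cite{bini1980} for the number of features needed in the closure. Failures of closedness, and the diverging solutions that accompany them, are known for tensors \cite{desilva2008} and for robust PCA and matrix completion \cite{tanner2019}. In IRL, \cite{schlag2024} shows that an exact identifiability condition does not guarantee transfer under approximation. To our knowledge, the closure of the set of $k$-feature policies has not been studied. It turns out to have a complete and simple description.

Our contributions are (1) an exact, polynomial-time formula for the border rank in every MDP, (2) bounds of the optimal order on the gap between rank and border rank, together with the rank of a generic policy, and (3) a polynomial-time lower confidence bound on the number of features that reaches the best possible value after an explicit number of demonstrations. The lower bound in our formula is a parity-space argument \cite{chow1984} combined with a Hankel rank count familiar from system identification \cite{markovsky2023}. The new part is the converse: these rank counts are the only obstructions.

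\section{PRELIMINARIES}

\subsection{Notation}
All vector spaces are real, and closures are Euclidean. We write $\Id$ for an identity, $\mathbf{1}_m$ for the all-ones vector, $\otimes$ for the Kronecker product and $(c)_+$ for $\max(c,0)$. The $j$-th largest singular value of $A$ is $\sigma_j(A)$, which is zero when $j>\rank A$. For a vector $b$ and a linear functional $f$, $bf$ is the operator $w\mapsto f(w)b$. Given an operator, a vector \emph{generates} the smallest invariant subspace containing it, and is \emph{cyclic} if it generates the whole space.

\subsection{Markov Decision Processes}
An MDP model has $n$ states, $m\ge2$ actions, an initial distribution, a discount factor $\gamma\in[0,1]$ and a horizon $T$. Row $(s,a)$ of its transition matrix $\Pp\in\Real^{mn\times n}$ is the distribution of the next state. With $\E=\mathbf{1}_m\otimes\Id_n$, we have $(\E\phi)(s,a)=\phi(s)$. A reward is a vector $r=(r_0,\dots,r_{T-1})\in\Real^{Tmn}$. It \emph{induces} the max entropy policy $\pi$ defined by $\nu_T=0$ and
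\begin{gather*}
Q_t=r_t+\gamma\Pp\nu_{t+1},\qquad \nu_t(s)=\log\textstyle\sum_a e^{Q_t(s,a)},\\
\pi_t(a|s)=e^{Q_t(s,a)-\nu_t(s)}.
\end{gather*}
This policy is positive and depends continuously on $r$. All policies below, other than empirical estimates, are positive.

\subsection{Inverse Reinforcement Learning}
For $d\ge1$, let
\begin{equation*}
\Psi_d=\begin{bmatrix}
-\E&\gamma\Pp&&\\
&\ddots&\ddots&\\
&&-\E&\gamma\Pp
\end{bmatrix}\in\Real^{dmn\times(d+1)n},
\end{equation*}
and let $\Phi_T$ be $\Psi_T$ without its last block column. Let $\Xi^\pi\in\Real^{Tmn}$ have entries $\log\pi_t(a|s)$. For the expert policy $\pe$ we write $\XE$.

\begin{lemma}[\cite{cao2021,shehab2024}]\label{lem:cao}
A reward $r$ induces $\pi$ if and only if $r+\Phi_T\nu=\Xi^\pi$ for some $\nu\in\Real^{Tn}$.
\end{lemma}

In particular, $\Xi^\pi$ itself induces $\pi$. We also need the following case of the Kronecker canonical form. Let $L_d$ be the $d\times(d-1)$ matrix with columns $e_{j+1}-ze_j$, $1\le j<d$, where the $e_j$ are the standard basis vectors and $z$ is an indeterminate. In a block diagonal matrix, $L_1$ contributes a zero row.

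\begin{lemma}[{\cite[Ch.~XII]{gantmacher}}]\label{lem:kron}
Let $F,G\in\Real^{p\times p'}$ with $F$ injective. There are invertible real matrices $M,M'$ such that $M(F-zG)M'$ is block diagonal, with $p-p'$ blocks of the form $L_d$ and one possibly empty square block $\Id-zJ$.
\end{lemma}

For $F=\E$ and $G=\gamma\Pp$ we obtain $(m-1)n$ blocks $L_{d_i}$. We call the $d_i$ the \emph{depths} of the model and set $D=\max_i d_i$. Counting columns gives $D\le n+1$.

\section{PROBLEM STATEMENTS}

A reward can be written as $r_t=U\boldsymbol{\alpha}_t$, with $k$ features as the columns of $U$, exactly when $\rank(r)\triangleq\rank[\,r_0\ \cdots\ r_{T-1}]$ is at most $k$. Define
\begin{gather*}
\X_k=\{r+\Phi_T\nu\mid \rank(r)\le k,\ \nu\in\Real^{Tn}\},\\
K(x)=\min\{k\mid x\in\X_k\},\quad \bK(x)=\min\{k\mid x\in\overline{\X_k}\}.
\end{gather*}
The \emph{rank} of a policy is $K(\pi)=K(\Xi^\pi)$. It is the optimal value of problem (P2) of \cite{shehab2025}. The \emph{border rank} is $\bK(\pi)=\bK(\Xi^\pi)$. Both are unchanged if $\Xi^\pi$ is replaced by any other reward inducing $\pi$. By Lemma~\ref{lem:cao} and continuity, $\bK(\pi)$ is the least $k$ such that $\pi$ is a limit of policies induced by $k$ features.

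\begin{problem}\label{prob:border}
Given an MDP model and a policy $\pe$, compute $\bK(\pe)$, and determine how far it can lie below $K(\pe)$.
\end{problem}

The interest of this problem comes from the case where only trajectories are observed. An extra feature with a tiny weight can never be excluded from finite data, so what one can hope to certify is a lower bound.

\begin{problem}\label{prob:data}
Given an MDP model and trajectories of an unknown policy $\pe$, find a lower confidence bound on $K(\pe)$ whose large-sample value is as large as possible.
\end{problem}

We solve Problem~\ref{prob:border} in Section~\ref{sec:method} and Problem~\ref{prob:data} in Section~\ref{sec:data}.

\section{METHODOLOGY}\label{sec:method}

Let $\Pi_d$ be the orthogonal projector onto $\colspan(\Psi_d)^\perp$. It removes all shaping terms from a window of $d$ consecutive time steps. For $x\in\Real^{Tmn}$, set $x_t=0$ for $t\ge T$ and define
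\begin{equation*}
H_d(x)=\begin{bmatrix}
x_0&x_1&\cdots&x_{T-1}\\
\vdots&\vdots&&\vdots\\
x_{d-1}&x_d&\cdots&x_{T+d-2}
\end{bmatrix}.
\end{equation*}
We write $h_d(x)=\rank(\Pi_dH_d(x))$ and $\bar d=\max(T,n+1)$.

\subsection{Computing the Border Rank}

One feature contributes at most $d$ to $h_d$. Algorithm~\ref{alg:window} returns the best lower bound that this observation gives. Its tolerance $\tau$ will be used for estimated policies.

\begin{algorithm}
\caption{Windowed Rank Test}\label{alg:window}
\begin{algorithmic}[1]
\Require MDP model, vector $x\in\Real^{Tmn}$, tolerance $\tau\ge0$
\Ensure Number of features $k$
\State $k\gets0$
\For{$d=1,\dots,\bar d$}
\State $h\gets|\{j\mid\sigma_j(\Pi_dH_d(x))>\tau\sqrt d\}|$
\State $k\gets\max(k,\lceil h/d\rceil)$
\EndFor
\State \Return $k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every MDP model and every $x\in\Real^{Tmn}$,
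\begin{equation}\label{eq:main}
\bK(x)=\max_{1\le d\le\bar d}\left\lceil\frac{h_d(x)}{d}\right\rceil .
\end{equation}
Thus Algorithm~\ref{alg:window} with $\tau=0$ returns the border rank. It runs in polynomial time on rational input.
\end{theorem}

Before the proof, we introduce some notation. Let $\Zs=\Real[z]/(z^T)$, and identify a sequence $(c_t)_{t=0}^{T-1}$ with $\sum_t c_tz^{T-1-t}\in\Zs$. Multiplication by $z$ replaces $c_t$ by $c_{t+1}$, with $c_T=0$. Its invariant subspaces are $I_j=z^{T-j}\Zs$, of dimension $j$, for $0\le j\le T$. The Krylov spaces of a subspace $W\subseteq\Zs$ are
\begin{equation*}
\Kr_d(W)=W+zW+\dots+z^{d-1}W .
\end{equation*}
For $k\ge1$, a \emph{$k$-flag} is a sequence of subspaces $(W_d)_{d\ge0}$ with
\begin{equation*}
W_d+zW_d\subseteq W_{d+1},\qquad \dim W_d=\min(kd,T).
\end{equation*}

The proof uses four lemmas. The first turns rank minimization into covering by Krylov spaces. The second covers the data by a $k$-flag, and the last two show that every $k$-flag is a limit of flags of Krylov spaces. Replacing a decomposition by graded subspaces of the generic dimensions is the idea behind border apolarity \cite{bb2021}. The $k$-flags form a regular nilpotent Hessenberg variety, and such varieties are irreducible over $\mathbb{C}$ \cite{at2010}. Irreducibility does not give approximation by \emph{real} points, which we need and prove directly.

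\begin{lemma}\label{lem:normal}
There is a surjective linear map $x\mapsto y=(y_i)\in\Zs^{(m-1)n}$ with kernel $\colspan(\Phi_T)$ such that:
\begin{enumerate}
\item[(a)] $K(x)$ is the least dimension of a subspace $W\subseteq\Zs$ with $y_i\in\Kr_{d_i}(W)$ for all $i$. We call such a $W$ a \emph{cover}.
\item[(b)] $\rank\Pi_d=\sum_i(d-d_i+1)_+$ and $h_d(x)=\dim Y_d$, where
\begin{equation*}
Y_d=\spn\{z^jy_i\mid 0\le j\le d-d_i\}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
View $x$ as $x(z)\in\Zs^{mn}$. Then $\Phi_T\nu$ becomes $-(\E-\gamma z\Pp)\nu(z)$. Take $M$ from Lemma~\ref{lem:kron}, let $x_{i,1},\dots,x_{i,d_i}$ be the entries of $Mx(z)$ in the rows of the block $L_{d_i}$, and set
\begin{equation*}
y_i=x_{i,1}+zx_{i,2}+\dots+z^{d_i-1}x_{i,d_i}.
\end{equation*}
The columns of $L_{d_i}$ together with $e_1$ form a basis of the $\Zs$-module $\Zs^{d_i}$, and $y_i$ is the coefficient of $e_1$ in this basis. The square block is invertible over $\Zs$. Hence the map is onto and has the stated kernel.

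(a) The entries of $r(z)$ are the rows of the reward matrix, so the entries of $Mr(z)$ span a space of dimension $\rank(r)$. If $r$ and $x$ have the same image $y$, this space is a cover. Conversely, given a cover $W$, write $y_i=\sum_{j=1}^{d_i}z^{j-1}w_{i,j}$ with $w_{i,j}\in W$. Let $Mr(z)$ have these entries, and zeros in the rows of the square block. Then $r$ has image $y$ and rank at most $\dim W$.

(b) A row $(q_0,\dots,q_{d-1})$ annihilates $\Psi_d$ exactly when $q(z)=\sum_jq_jz^j$ satisfies $q(z)(\E-\gamma z\Pp)=0$ over $\Real[z]$. Its product with $H_d(x)$ is $q(z)x(z)\in\Zs$. By Lemma~\ref{lem:kron}, these $q$ are those for which $qM^{-1}$ is zero on the square block and equals $c_i(z)(1,z,\dots,z^{d_i-1})$ on block $i$, with $\deg c_i\le d-d_i$. Counting coefficients gives $\rank\Pi_d$, and $qx=\sum_ic_iy_i$ gives $h_d(x)$.
\end{proof}

Note that $Y_d+zY_d\subseteq Y_{d+1}$, and that every cover satisfies
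\begin{equation}\label{eq:cover}
Y_d\subseteq\Kr_d(W)\quad\text{for all } d\ge1 .
\end{equation}

\begin{lemma}\label{lem:flag}
If $k\ge1$ and $\dim Y_d\le kd$ for all $d\ge1$, then there is a $k$-flag with $Y_d\subseteq W_d$ for all $d\ge1$.
\end{lemma}

\begin{proof}
Set $W_0=0$, set $W_d=\Zs$ whenever $kd\ge T$, and proceed by downward induction. Let $kd<T$ and
\begin{equation*}
V=\{w\in W_{d+1}\mid zw\in W_{d+1}\}\supseteq Y_d .
\end{equation*}
If $W_{d+1}=\Zs$, then $\dim V=T>kd$. Otherwise, as $V$ is the kernel of the map $W_{d+1}\to W_{d+2}/W_{d+1}$ induced by $z$, we have $\dim V\ge k(d+1)-k=kd$. In both cases we can choose $W_d$ of dimension $kd$ between $Y_d$ and $V$.
\end{proof}

In the next two lemmas we fix a $k$-flag and perturb the shift operator. Let $\mathcal{H}$ be the linear space of operators $A$ on $\Zs$ with $AW_d\subseteq W_{d+1}$ for all $d$. Let
\begin{equation*}
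\mathcal{J}=\{A\in\mathcal{H}\mid A^T=0,\ A^{T-1}\ne0\},
\end{equation*}
where the superscripts denote powers. Multiplication by $z$ belongs to $\mathcal{J}$. Every $A\in\mathcal{J}$ is a single Jordan block, so its invariant subspaces are totally ordered by inclusion. For $d\ge1$,
\begin{equation}\label{eq:allowed}
b\in W_{d+1},\ f(W_{d-1})=0\quad\Longrightarrow\quad bf\in\mathcal{H}.
\end{equation}
We also use single-input pole placement. If $b$ is cyclic for $A$ on a space of dimension $l$, the coefficients of $\adj(\lambda\Id-A)b$ form a basis. Therefore the identity
\begin{equation}\label{eq:pole}
\det(\lambda\Id-A-bf)=\det(\lambda\Id-A)-f\adj(\lambda\Id-A)b
\end{equation}
gives an affine bijection from functionals $f$ to monic polynomials of degree $l$, whose inverse is continuous in $A$.

\begin{lemma}\label{lem:cyclic}
The operators in $\mathcal{J}$ that have a cyclic vector in $W_1$ are dense in $\mathcal{J}$.
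\end{lemma}

\begin{proof}
For $A\in\mathcal{J}$, let $C$ be the largest subspace generated by a vector $b_1\in W_1$, so that $W_1\subseteq C$. Suppose $C\ne\Zs$. We find $A'\in\mathcal{J}$ arbitrarily close to $A$ for which $b_1$ generates a subspace of larger dimension. At most $T$ repetitions then prove the lemma.

\underline{Setup:} Let $d\ge1$ be largest with $W_d\subseteq C$. Pick $b_2\in W_{d+1}\setminus C$, and let it generate $C'\supsetneq C$. Since $W_{d-1}\subsetneq W_d\subseteq C$, some functional $v$ vanishes on $W_{d-1}$ but not on $C$. Let $C_0\subsetneq C$ be the largest invariant subspace on which $v$ vanishes. Put
\begin{equation*}
l_1=\dim C/C_0,\quad l_2=\dim C'/C,\quad l=l_1+l_2 .
\end{equation*}
The vector $w=A^{l-1}b_2$ lies in $C$, and $C_0+\Real w$ is the next invariant subspace after $C_0$. Hence $v(w)\ne0$, and we scale $v$ so that $v(w)=1$.

\underline{Perturbation:} Let $p_1,p_2$ be real monic polynomials of degrees $l_1,l_2$, and let $\eta\in\Real$. By \eqref{eq:pole}, there are unique functionals $f_1$ on $C/C_0$ and $f_2$ on $C'/C$ such that $A+b_if_i$ has characteristic polynomial $\eta^{l_i}p_i(\lambda/\eta)$ on the corresponding quotient. At $\eta=0$ this polynomial is read as $\lambda^{l_i}$. The $f_i$ depend polynomially on $(p_1,p_2,\eta)$ and vanish at $\eta=0$. Extend them to $\Zs$ by zero on fixed complements of $C$ and $C'$, respectively, and set
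\begin{equation*}
B=A+b_1f_1+b_2f_2,\qquad A'=B-\eta^lb_2v .
\end{equation*}
Since $b_1\in W_1$ and both $f_2$ and $v$ vanish on $W_{d-1}$, \eqref{eq:allowed} gives $A'\in\mathcal{H}$. Moreover, $A'$ preserves $C_0$ and $C'$, and agrees with $A$ on $C_0$ and on $\Zs/C'$. So $A'$ is nilpotent if it is nilpotent on $X=C'/C_0$.

\underline{Nilpotency:} We work on $X$. The operator $B$ preserves $C/C_0$, so its characteristic polynomial is $\eta^lp_1(\lambda/\eta)p_2(\lambda/\eta)$. Apply the identity \eqref{eq:pole} to $B-\eta^lb_2v$ and replace $\lambda$ by $\eta\lambda$. For $\eta\ne0$, we see that $A'$ is nilpotent if
\begin{equation}\label{eq:ift}
p_1(\lambda)p_2(\lambda)+v\adj(\eta\lambda\Id-B)b_2=\lambda^l .
\end{equation}
These are $l$ polynomial equations in $\eta$ and the $l$ free coefficients of $p_1,p_2$. At $\eta=0$ we have $B=A$ and $\adj(-A)=A^{l-1}$, so they read $p_1p_2=\lambda^l-1$.

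This has a real solution. Indeed, $\lambda^l-1$ has $\lfloor(l-1)/2\rfloor\ge\lfloor l_1/2\rfloor$ pairs of non-real roots. Give $\lfloor l_1/2\rfloor$ of them to $p_1$, together with the root $1$ if $l_1$ is odd. The roots are simple, so $p_1$ and $p_2$ are coprime, and the derivative $(\dot p_1,\dot p_2)\mapsto\dot p_1p_2+p_1\dot p_2$, with $\deg\dot p_i<l_i$, is invertible. The implicit function theorem gives a continuous real solution of \eqref{eq:ift} for small $\eta$. Along it $A'\to A$ as $\eta\to0$. Thus $(A')^{T-1}\neq0$ and $A'\in\mathcal{J}$ for small $\eta\ne0$.

\underline{Growth:} Suppose $b_1$ is not cyclic for $A'$ on $X$. As $A'$ is nilpotent, there is then a nonzero functional $\ell$ on $X$ with $\ell(b_1)=0$ and
\begin{equation*}
0=\ell A'=\ell A+\ell(b_2)(f_2-\eta^lv).
\end{equation*}
On $X$ we have $Aw=0$, $f_2(w)=0$ and $v(w)=1$. Evaluating at $w$ gives $\ell(b_2)=0$, and then $\ell A=0$. Since $b_2$ is cyclic for $A$ on $X$, this forces $\ell=0$, a contradiction. So the subspace that $b_1$ generates under $A'$ spans $C'$ together with $C_0$. The invariant subspaces of $A'$ are totally ordered and $C_0\ne C'$, so this subspace is $C'$.
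\end{proof}

\begin{lemma}\label{lem:dense}
For every $k$-flag there are invertible operators $g_j\to\Id$ on $\Zs$ with $\Kr_d(g_jW_1)=g_jW_d$ for all $j$ and all $d\ge1$.
\end{lemma}

\begin{proof}
Call $A\in\mathcal{H}$ \emph{unreduced} if $W_{d+1}=W_d+AW_d$ for all $d\ge1$. In a basis adapted to the flag, $\mathcal{H}$ consists of the block upper Hessenberg matrices, and unreduced means that all subdiagonal blocks have full row rank. The block sizes are nonincreasing, so unreduced operators are dense in $\mathcal{H}$.

Let $A\in\mathcal{J}$ have a cyclic vector $b\in W_1$, and take unreduced $B_j\to A$. For large $j$, $b$ is cyclic for $B_j$, and \eqref{eq:pole} gives $f_j\to0$ with $B_j+bf_j$ nilpotent. These operators are still unreduced because $b\in W_1$, and they lie in $\mathcal{J}$ for large $j$. With Lemma~\ref{lem:cyclic}, this shows that unreduced operators are dense in $\mathcal{J}$.

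Now let unreduced $A_j\in\mathcal{J}$ converge to multiplication by $z$. Define $G_j(z^i)=A_j^i(1)$ for $0\le i<T$. Then $G_j\to\Id$ and $G_jz=A_jG_j$. Discard finitely many terms and set $g_j=G_j^{-1}$. Applying $g_j$ to $W_d=\sum_{i<d}A_j^iW_1$ gives the claim.
\end{proof}

We can now prove the formula.

\begin{proof} (of Theorem~\ref{thm:main})
If $x\in\X_k$, then Lemma~\ref{lem:normal} and \eqref{eq:cover} give $h_d(x)\le kd$ for all $d$. These are closed conditions, so they hold on $\overline{\X_k}$. Hence $\bK(x)$ is at least the right side of \eqref{eq:main}.

Conversely, let $k$ be the right side. If $k=0$, then $Y_{n+1}=0$, so $y=0$ and $K(x)=0$. If $k\ge1$, then $\dim Y_d\le kd$ for all $d$, this being automatic for $d>T$. Take a $k$-flag from Lemma~\ref{lem:flag} and operators $g_j$ from Lemma~\ref{lem:dense}. Since $y_i\in W_{d_i}$, we have $g_jy_i\in\Kr_{d_i}(g_jW_1)$. Thus $(g_jy_i)_i$ has a cover of dimension at most $k$, and it converges to $y$. The map of Lemma~\ref{lem:normal} is linear and onto, so this sequence lifts to a sequence in $\X_k$ converging to $x$.

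Finally, \eqref{eq:main} requires $\bar d$ projections and ranks of matrices of polynomial size, all computable by Gaussian elimination.
\end{proof}

\subsection{Rank Versus Border Rank}

We next compare the two ranks. In the worst case their ratio is governed by the largest depth $D$.

\begin{theorem}\label{thm:gap}
For every MDP model the following hold.
\begin{enumerate}
\item[(a)] If $D=1$, then $K=\bK$. If $D\ge2$, then
\begin{equation*}
\bK\le K\le(3\lceil\log_2D\rceil-1)\,\bK .
\end{equation*}
\item[(b)] If each of the depths $1,2$ occurs at least $k$ times and $T\ge k(k+1)$, some policy has $\bK=k$ and $K=2k$.
\item[(c)] If each of the depths $1,\dots,D$ occurs at least $k$ times and $T\ge kD$, some policy has $\bK=k$ and $K\ge k\sum_{d=1}^D1/d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k=\bK(x)$. The set $\X_0$ is closed, so assume $k\ge1$, and take the flag of Lemma~\ref{lem:flag}. If $D=1$, then $W_1$ is a cover. Otherwise we build a cover in stages, starting with $W_2$. It has dimension at most $2k$ and contains all $y_i$ with $d_i\le2$.

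For $e=2^j$ with $1\le j<\lceil\log_2D\rceil$, the $y_i$ with $e<d_i\le2e$ lie in $V=W_{2e}$. Here $\dim V\le2ek$ and $\dim(V+zV)\le\dim V+k$. Apply Lemma~\ref{lem:kron} to the inclusion and to multiplication by $z$, as maps $V\to V+zV$. There are at most $k$ blocks $L_d$, and the basis vectors of $V$ in each form a chain $w,zw,z^2w,\dots$. The square block gives an invariant subspace, which is also spanned by one chain. So $V$ has a basis made of at most $k+1$ chains.

Cut each chain into the fewest pieces of length at most $e$. This gives fewer than $2k+(k+1)$ pieces. Their first vectors span a space $W'$ with $\dim W'\le3k$ and $V\subseteq\Kr_e(W')$. Adding these spaces gives a cover of dimension at most $2k+3k(\lceil\log_2D\rceil-1)$.

(b) By Lemma~\ref{lem:normal}, any $y$ arises from some reward, and hence from some policy. Let $k$ coordinates of depth $1$ form a basis of $I_k$. Let $k$ coordinates of depth $2$ be $z^{T-k(j+1)}$, $1\le j\le k$, and let the others be zero. Then $\dim Y_1=k$ and $\dim Y_d\le k+k(d-1)$, so $\bK=k$. Also $Y_{k+1}=I_{k(k+1)}$. Every cover $W$ contains $I_k$, and \eqref{eq:cover} taken modulo $I_k$ gives
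\begin{equation*}
(k+1)(\dim W-k)\ge k^2>(k+1)(k-1).
\end{equation*}
So $\dim W\ge2k$, and the span of the $y_i$ attains this.

(c) For each $d\le D$, let $k$ coordinates of depth $d$ be the powers of $z$ in $I_{kd}\setminus I_{k(d-1)}$, and let the others be zero. Then $Y_d=I_{k\min(d,D)}$, so $\bK=k$. Let $W$ be a cover and $\kappa_d=\dim\Kr_d(W)$. For any operator, the increments of the Krylov dimensions are nonincreasing, because the operator maps $\Kr_j/\Kr_{j-1}$ onto $\Kr_{j+1}/\Kr_j$. Use this in $\Zs/I_{kd}$, noting that $I_{kd}\subseteq\Kr_d(W)$. We get $\kappa_d-kd\ge d(\kappa_{d+1}-\kappa_d)$, that is,
\begin{equation*}
\frac{\kappa_d}{d}-\frac{\kappa_{d+1}}{d+1}\ge\frac{k}{d+1}.
\end{equation*}
Summing over $d<D$ and using $\kappa_D/D\ge k$ gives the bound on $\kappa_1=\dim W$.
\end{proof}

For generic features and weights there is no gap, and \eqref{eq:main} gives the exact optimal value of the rank minimization in \cite{shehab2025}.

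\begin{corollary}\label{cor:generic}
Let
\begin{equation*}
K_{\mathrm{gen}}=\max_{1\le d\le\bar d}\left\lceil\frac{\min(T,\rank\Pi_d)}{d}\right\rceil .
\end{equation*}
Every $x$ has $\bK(x)\le K_{\mathrm{gen}}$, and almost every $x$ has $K(x)=\bK(x)=K_{\mathrm{gen}}$. If $1\le k\le K_{\mathrm{gen}}$, then for almost every choice of $k$ features and their weights, the induced policy has $K=\bK=k$.
\end{corollary}

\begin{proof}
Clearly $h_d\le\min(T,\rank\Pi_d)$. For fixed $d$, equality holds if the $y_i$ are powers of $z$ chosen so that the vectors spanning $Y_d$ are $1,z,z^2,\dots$. Some minor of this size is therefore a nonzero polynomial in $x$, and equality holds almost everywhere. Theorem~\ref{thm:main} gives the first two claims about $\bK$. The set $\X_{K_{\mathrm{gen}}}$ is then dense and semialgebraic, so its complement has measure zero.

Suppose $\X_k\subseteq\overline{\X_{k-1}}$. Since $\X_{j+1}=\X_j+\X_1$, induction gives $\X_j\subseteq\overline{\X_{k-1}}$ for all $j$, contradicting $k\le K_{\mathrm{gen}}$. So some reward with $k$ features has $h_d>(k-1)d$ for some $d\le\bar d$. The corresponding minor is a nonzero polynomial in the features and weights, and hence is nonzero almost everywhere.
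\end{proof}

\section{GIVEN DEMONSTRATIONS}\label{sec:data}

Suppose we observe $N$ independent trajectories of $\pe$, of which $N_t(s)$ visit state $s$ at time $t$. Let $\hat\pi_t(a|s)$ be the empirical action frequencies and $\hat\Xi$ their logarithms. Fix $\beta\in(0,1)$ and $\Lambda=\log(2Tmn/\beta)$. We use the robust reward set of \cite{shehab2025}, at confidence level $1-\beta/(Tmn)$ per entry:
\begin{gather*}
\epsilon_t(s)=\sqrt{\frac{\Lambda}{2N_t(s)}},\qquad
\bv_t(s,a)=\frac{\epsilon_t(s)}{\hat\pi_t(a|s)-\epsilon_t(s)},\\
\hat{\mathcal{R}}=\{(r,\nu)\mid\hat\Xi-\bv\le r+\Phi_T\nu\le\hat\Xi+\bv\}.
\end{gather*}
Let $\hat K$ be the minimum of $\rank(r)$ over $\hat{\mathcal{R}}$. Let $\check K$ be the output of Algorithm~\ref{alg:window} for $x=\hat\Xi$ and $\tau=\|\bv\|_2$. If some $N_t(s)=0$ or some $\hat\pi_t(a|s)\le\epsilon_t(s)$, set $\hat K=\check K=0$.

The next theorem shows that both are lower confidence bounds that reach the border rank. In particular, with enough data Algorithm~\ref{alg:window} returns the optimal value of the non-convex robust problem. Part (d) is the usual semicontinuity argument of one-sided inference \cite{donoho1988}.

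\begin{theorem}\label{thm:data}
Write $\bK=\bK(\pe)$.
\begin{enumerate}
\item[(a)] For every $N$, we have $\check K\le\hat K\le\bK$ with probability at least $1-\beta$.
\item[(b)] Suppose $\bK\ge1$, and that every state has probability at least $\mu>0$ at every time $t<T$. Let $\pi_{\min}$ be the least entry of $\pe$, and let
\begin{equation*}
\sigma=\max_{d\le\bar d}\ d^{-1/2}\sigma_{(\bK-1)d+1}(\Pi_dH_d(\XE)).
\end{equation*}
Then $\sigma>0$, and $\check K=\hat K=\bK$ with probability at least $1-2\beta$ whenever
\begin{equation*}
N>\frac{16\Lambda}{\mu\pi_{\min}^2}\max\Bigl(1,\frac{Tmn}{\sigma^2}\Bigr).
\end{equation*}
\item[(c)] Suppose in addition that $\bK<K(\pe)$. For every $\rho>0$ and all large $N$, with probability at least $1-2\beta$, every reward of minimum rank in $\hat{\mathcal{R}}$ has $\|r\|_2>\rho$.
\item[(d)] Let $\tilde K$ be any statistic of $N$ trajectories such that $\mathbb{P}^\pi(\tilde K\le K(\pi))\ge1-\beta$ for every policy $\pi$. Then $\mathbb{P}^{\pe}(\tilde K\le\bK)\ge1-\beta$.
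\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given the states at time $t$, the actions at time $t$ are independent. By Hoeffding's inequality and a union bound, the event
\begin{equation*}
\mathcal{E}_1=\{|\hat\pi_t(a|s)-\pe_t(a|s)|<\epsilon_t(s)\text{ whenever }N_t(s)>0\}
\end{equation*}
has probability at least $1-\beta$. Assume $\mathcal{E}_1$, and that the estimates are not zero by convention. Both $\hat\pi_t(a|s)$ and $\pe_t(a|s)$ exceed $\hat\pi_t(a|s)-\epsilon_t(s)$. As in \cite{shehab2025}, the mean value theorem gives $|\hat\Xi-\XE|<\bv$ entrywise. The box $[\hat\Xi-\bv,\hat\Xi+\bv]$ is thus a neighborhood of $\XE$. It meets $\X_{\bK}$, so $\hat K\le\bK$.

Each entry of $x$ occurs at most $d$ times in $H_d(x)$. Weyl's inequality therefore gives
\begin{equation}\label{eq:weyl}
|\sigma_j(\Pi_dH_d(x))-\sigma_j(\Pi_dH_d(\hat\Xi))|\le\sqrt d\,\|\bv\|_2
\end{equation}
for every $x$ in the box. Taking $x\in\X_{\hat K}$ and $j=\hat Kd+1$ shows that $\check K\le\hat K$.

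(b) Theorem~\ref{thm:main} gives $\sigma>0$. By the Chernoff bound, the event $\mathcal{E}_2$ that all $N_t(s)\ge N\mu/2$ fails with probability at most $Tne^{-N\mu/8}\le\beta$. On $\mathcal{E}_1\cap\mathcal{E}_2$,
\begin{equation*}
\epsilon_t(s)\le\sqrt{\frac{\Lambda}{N\mu}}<\frac{\pi_{\min}}{4}\min\Bigl(1,\frac{\sigma}{\sqrt{Tmn}}\Bigr).
\end{equation*}
Hence $\hat\pi_t(a|s)-\epsilon_t(s)>\pi_{\min}/2$ and $2\|\bv\|_2<\sigma$. Apply \eqref{eq:weyl} with $x=\XE$ and the $d$ attaining $\sigma$. More than $(\bK-1)d$ singular values pass the threshold, so $\check K\ge\bK$.

(c) The set $\{r+\Phi_T\nu\mid\rank(r)\le\bK,\ \|r\|_2\le\rho\}$ is the sum of a compact set and a subspace, so it is closed. It does not contain $\XE$. On $\mathcal{E}_1\cap\mathcal{E}_2$ the box lies within $2\|\bv\|_2=O(N^{-1/2})$ of $\XE$, and so it misses this set for large $N$.

(d) Take $\pi^j\to\pe$ with $K(\pi^j)\le\bK$. Then $\mathbb{P}^{\pi^j}(\tilde K\le\bK)\ge1-\beta$. For fixed $N$, the probability of this event is a polynomial in the policy, so the inequality passes to the limit.
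\end{proof}

We remark that no such gap exists for the switching prior. The vectors $r+\Phi_T\nu$ in which $r$ has at most $j$ switches form a finite union of subspaces, which is closed. This explains why the switch counts in \cite{shehab2025} reach their exact-policy values.

\section{EXAMPLES}

Our examples, all solved exactly, address two questions:
\begin{enumerate}
\item[Q1.] What horizon is needed to certify a given number of features?
\item[Q2.] Does the gap between rank and border rank occur for simple rewards and environments?
\end{enumerate}

We take $\gamma>0$. The first two examples use a connected gridworld with a \emph{stay} action. The chosen move is replaced, with a probability less than one, by a wind that does not depend on the action. Comparing each move with \emph{stay} shows that
\begin{equation}\label{eq:grid}
\Pp\phi\in\colspan(\E)\quad\Longrightarrow\quad\phi\text{ is constant.}
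\end{equation}
This is the only property we use. A block $L_d$ with $d\ge3$ would give independent $\phi_1,\phi_2$ with $\gamma\Pp\phi_2=\E\phi_1$. Then $\phi_2$ is constant and $\phi_1=\gamma\phi_2$, a contradiction. So $D\le2$. Also $\rank\Psi_1=2n-1$, so by Lemma~\ref{lem:normal}(b) there are $(m-2)n+1$ depths equal to $1$ and $n-1$ equal to $2$. The square block has size one and corresponds to the constants.

By Theorem~\ref{thm:gap}, $K\le2\bK$ in such gridworlds, and equality occurs. With the sizes used in \cite{shehab2025}, namely $n=25$, $m=5$ and $T=50$, there is a policy that needs $12$ features, of which only $6$ can ever be certified.

\subsection{Example 1: Landmark Features}

Let $r_t=\sum_{j=1}^k\alpha_{j,t}\E\phi_j$, where $\phi_1,\dots,\phi_k,\mathbf{1}_n$ are linearly independent. For instance, the $\phi_j$ may be indicators of landmarks. The range of $\E$ meets only the second row of each block $L_2$ and the square block. So the coordinates $y_i$ of depth $1$ vanish, and those of depth $2$ span $z\spn\{\alpha_1,\dots,\alpha_k\}$. Therefore
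\begin{equation*}
h_d(r)\le\min(T-1,\,k(d-1)).
\end{equation*}
Equality holds for $\alpha_j=z^{(j-1)(d-1)}$, and hence for almost all weights. The right side exceeds $(k-1)d$ exactly when $d>k$ and $T-1>(k-1)d$. By Theorem~\ref{thm:main}, for almost all weights,
\begin{equation*}
\bK(r)=k\quad\Longleftrightarrow\quad T>k^2 .
\end{equation*}
A horizon of $50$ can thus certify seven landmarks, but not eight. This example also shows that long windows are needed in \eqref{eq:main} even when $D=2$.

\subsection{Example 2: A Feature Hidden by a Linear Drift}

Let $u_1,u_2$ be linearly independent modulo $\colspan[\,\E\ \ \Pp\,]$, and let $\phi$ be the indicator of a landmark. Let $\alpha_t$ be any weights that are not an affine function of $t$ on $\{1,\dots,T-1\}$. Consider
\begin{equation*}
r_t=u_1+(T-t)u_2+\alpha_t\E\phi .
\end{equation*}
Then $K(r)=3$. To see this, suppose $r+\Phi_T\nu$ has rank at most $2$. Applying $\Pi_1$ shows that its row space is the space of affine sequences. So $\E(\alpha_t\phi-\nu_t)+\gamma\Pp\nu_{t+1}$ is affine in $t$. Taking second differences and using \eqref{eq:grid}, both $\alpha_t\phi-\nu_t$ and $\nu_{t+1}$ are affine in $t$ modulo constant vectors. Then $\alpha_t$ is affine on $\{1,\dots,T-1\}$, a contradiction.

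However, $\bK(r)=2$. We have $h_1(r)=2$. With $\alpha_T=0$, the two-feature reward
\begin{align*}
r^\varepsilon_t={}&(1+\varepsilon\alpha_{t+1})\bigl(u_1+\varepsilon^{-1}\gamma\Pp\phi\bigr)\\
&+(T-t)\bigl(u_2+\varepsilon^{-1}(\E-\gamma\Pp)\phi\bigr)
\end{align*}
and the potential $\nu_t=((T-t)/\varepsilon-\alpha_t)\phi$ satisfy
\begin{equation*}
r^\varepsilon_t-\E\nu_t+\gamma\Pp\nu_{t+1}=r_t+\varepsilon\alpha_{t+1}u_1 .
\end{equation*}
So the third feature cannot be certified, however large its weights are. The rewards $r^\varepsilon$ also transfer badly. Under new dynamics $\Pp'$, the right side gains the term $\gamma(\Pp'-\Pp)\nu_{t+1}$. If $(\Pp'-\Pp)\phi$ depends on the action at some state, then the probability of some action there at time $T-2$ tends to zero with $\varepsilon$.

\subsection{Example 3: Corridors}

Finally, we give a deterministic two-action model to which Theorem~\ref{thm:gap}(c) applies. It has an absorbing state $o$ and, for each $d\le D$, $k$ junctions, each with its own corridor $c_1,\dots,c_{d-1}$. At a junction, action $1$ leads to $o$, and action $2$ leads to $c_1$ (or to $o$ if $d=1$). In a corridor both actions move forward, ending at $o$. Thus $n=1+kD(D+1)/2$.

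Let $e_{s,a}$ denote the unit rows. The left kernel of $\E-\gamma z\Pp$ has dimension $n$ over $\Real(z)$. It contains $e_{s,2}-e_{s,1}$ for each state $s$ that is not a junction, and
\begin{equation*}
e_{s,2}-e_{s,1}+\sum_{j=1}^{d-1}(\gamma z)^j(e_{c_j,1}-e_{o,1})
\end{equation*}
for each junction $s$. The coefficient vectors of these $n$ rows are jointly linearly independent. After a constant change of basis, the rows therefore have the form $(1,z,\dots,z^{d-1})$ with disjoint supports. Counting their combinations of each degree, as in Lemma~\ref{lem:normal}(b), shows that the depths are their degrees plus one. For $T\ge kD$, some policy consequently has
\begin{equation*}
\bK=k,\qquad K\ge k\log D\ge\frac k2\log\frac{n-1}{k}.
\end{equation*}
So the $O(\log n)$ factor in Theorem~\ref{thm:gap}(a) has the right order. For $k=1$, we get limits of one-feature policies whose ranks are arbitrarily large.

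\section{CONCLUSION}

In this work, we showed that the number of reward features that demonstrations can certify is the border rank of the policy, and we gave an exact formula for it in every MDP. The formula yields a polynomial-time confidence bound, the rank of a generic policy, and the order of the worst-case gap between rank and border rank. Our algorithm computes the number of features. The approximating rewards come from a limiting argument, and we have not bounded how fast their norms must grow. It also remains to understand how the nuclear norm relaxation behaves at policies where the two ranks differ.

\end{document}
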